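# Dimension Free Convergence of Moment Guided Diffusion and Its Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment Guided Diffusion (MGD) [1] is a sampler for maximum entropy models whose cost is proportional to the square of a volatility $\sigma$. Its error was conjectured to be $O(\sigma^{-2})$, and it was not known whether one value of $\sigma$ can serve in all dimensions. We consider stationary fields on a $D$-dimensional lattice, described by their squared norm and by finitely many local Lipschitz features. We prove that MGD is well posed for large $\sigma$, and that its Kullback–Leibler error per site is at most $(\log\sigma)^{-1/\max(1,D-1)+o(1)}$, uniformly in the number of sites. We assume neither convexity nor mixing, and phase transitions are allowed. For time series and images ($D\le2$) this is the exact worst case order. We also disprove the conjecture: there is a fixed, well specified model on the real line for which MGD converges, but at no polynomial rate.

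## 1 Moment Guided Diffusion and Maximum Entropy Models

This section recalls the algorithm and the two questions that we answer.

Let $\Lambda=(\mathbb Z/L\mathbb Z)^D$ have $n=L^D$ sites, and let $\tau_i$ be the shifts acting on fields $x\in(\mathbb R^q)^\Lambda$. A density is *stationary* if it is shift invariant. We write $H(p)=-\int p\log p$ and $h(p)=H(p)/n$.

**Definition 1 (Local Features).** Let $u_1,\dots,u_K$ be functions of the sites in $\{0,\dots,\varrho\}^D$, with $L\ge2\varrho+1$. The feature map $\phi=(\phi_0,\dots,\phi_K)$ is
$$\phi_0(x)=|x|^2,\qquad \phi_k(x)=\sum_{i\in\Lambda}u_k(\tau_ix).$$
We set $Z(\lambda)=\int e^{-\lambda\cdot\phi}$, and $\pi_\lambda=e^{-\lambda\cdot\phi}/Z(\lambda)$ when $Z(\lambda)<\infty$.

The case $L=1$, $\varrho=0$ is a model on $\mathbb R^q$ with no spatial structure.

**Definition 2 (Moment Guided Diffusion [1]).** Let $Y$ be the data and $X_0$ an independent standard Gaussian field. Let $\alpha\in C^1([0,1])$ go from $0$ to $\pi/2$, and put
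$$Y_t=\cos(\alpha_t)X_0+\sin(\alpha_t)Y,\qquad m_t=\tfrac1n\mathbb E\,\phi(Y_t).$$
MGD is the McKean–Vlasov equation
$$dX_t=(\eta_t-\sigma^2\theta_t)\cdot\nabla\phi(X_t)\,dt+\sqrt2\,\sigma\,dW_t,\tag{1}$$
where $p_t$ is the density of $X_t$ and
$$G(p_t)\eta_t=\dot m_t,\qquad G(p_t)\theta_t=\tfrac1n\mathbb E_{p_t}\Delta\phi,\qquad G(p)_{kl}=\tfrac1n\mathbb E_p\langle\nabla\phi_k,\nabla\phi_l\rangle .$$
Solutions are understood to have continuous coefficients $\eta_t,\theta_t$.

By Itô's formula, $\frac1n\mathbb E_{p_t}\phi=m_t$ [1, Theorem 3.1]. The issue is whether $p_t$ also has nearly maximal entropy.

**Definition 3 (Entropy Gap).** Let $h^*(m)=\sup\{h(p):\frac1n\mathbb E_p\phi=m\}$. The entropy gap is
$$\mathcal E_t(\sigma)=h^*(m_t)-h(p_t).$$

If some $\pi_\lambda$ has moments $m_t$, it is the maximum entropy law $p_t^*$, and
$$\mathcal E_t(\sigma)=\tfrac1n\mathrm{KL}(p_t\,\|\,p_t^*).$$

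Lempereur et al. conjecture that $\mathrm{KL}(p_1\|p_1^*)=O(\sigma^{-2})$, with a constant depending on $\phi$ and on the moment path [1, Conjecture 4.3]. Their motivation is to sample large non-convex fields, for which Langevin dynamics mixes slowly and microcanonical gradient descent [2] is not known to maximize entropy. This leaves two questions. Is the conjectured rate correct? And does a volatility independent of $n$ suffice for a given accuracy per site, when the model does not mix?

The rigorous results of [1] cover the Gaussian case, and a regularized equation with constant moments, bounded features and an added confining potential. Eberle, Niethammer and Schlichting [3] treat a time dependent constraint on the mean, with rates given by log-Sobolev constants. These results do not answer either question. We answer the second positively in Section 4 and the first negatively in Section 5.

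## 2 Entropy Production and the Fisher Residual

We work under the following assumptions, with constants $B,\gamma>0$, $M\ge q$ and $H_0\ge0$.

- **A1** The $u_k$ are smooth and their derivatives of every positive order are bounded. The first two are bounded by $B$. Also $|\dot\alpha|\le B$.
- **A2** The data satisfy $\mathbb E|Y|^2\le Mn$ and $H(Y)\ge-H_0n$.
- **A3** $G(p)\succeq\gamma I$ for every stationary density $p$ with $\mathbb E_p|x_0|^2\le M$ and $h(p)\ge-H_0-1$.

A1 covers smoothed $\ell^1$ norms of wavelet and scattering coefficients with finite filters, convolutional networks with softplus or $\tanh$ units, and ferromagnetic couplings such as $\tanh(x_i)\tanh(x_j)$. A3 says that the features are not redundant, and the next lemma makes it easy to check. Here $\nabla_i$ is the gradient in $x_i$.

**Lemma 1 (Nondegeneracy).** Assume A1. Suppose that for every $\xi\ne0$ the function $\xi\cdot\nabla_0\phi$ vanishes only on a null set. Then A3 holds with $\gamma$ independent of $L$. In particular this is so if the $\nabla_0\phi_k$ are real analytic and linearly independent.

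The dynamics is governed by the part of the score that the features cannot represent.

**Proposition 1 (Entropy Production).** Under A1–A3, equation (1) has a unique maximal solution. It can be continued as long as $G(p_t)^{-1}$ stays bounded. The densities $p_t$ are smooth, positive and stationary, and:

1) **Fisher residual.**
$$\mathcal I_t:=\tfrac1n\mathbb E_{p_t}|\nabla\log p_t+\theta_t\cdot\nabla\phi|^2=\tfrac1n\mathbb E_{p_t}|\nabla\log p_t|^2-\theta_t^\top G(p_t)\theta_t .$$

2) **Entropy balance.**
$$\frac{d}{dt}h(p_t)=\theta_t\cdot\dot m_t+\sigma^2\mathcal I_t.\tag{2}$$

These two identities are known. The Fisher information is the squared weighted negative Sobolev norm $\|\Delta p\|^2_{\dot H^{-1}(p)}$. Restricting its variational formula to the span of $\phi$ gives $n\theta^\top G\theta$, and part 1) is the resulting approximation identity of Mroueh [4, Lemma 1 and Proposition 3]. The optimizer $\theta$ is the score matching parameter [5]. Part 2) underlies the entropy bound of [1].

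## 3 A Weak Log-Sobolev Inequality without Mixing

Equation (2) forces $\mathcal I_t$ to be small at most times. In this section we turn a small residual into a small entropy gap. An ordinary log-Sobolev inequality cannot do this: its constant may grow with $n$, and $e^{-\theta_t\cdot\phi}$ need not even be integrable. Set
$$\kappa=\max(1,D-1).$$

**Theorem 1 (Weak Log-Sobolev Inequality).** Let $V(x)=a|x|^2+\sum_iu(\tau_ix)$, where $|a|\le B$ and $u$ is a local function as in A1. There is a constant $C_*=C_*(D,q,\varrho,B,M)$ with the following property. Let $\ell\ge C_*$, and let $p$ be a smooth positive stationary density with $\mathbb E_p|x_0|^2\le M$ and
$$\mathcal I:=\tfrac1n\mathbb E_p|\nabla\log p+\nabla V|^2\le\exp\!\big(-C_*\ell^\kappa\log^{3/2}\ell\big).\tag{3}$$
Then there is $0<\varepsilon\le C_*\ell^{-1}\log^{3/2}\ell$ such that $a+\varepsilon>0$ and the density $\pi\propto e^{-V-\varepsilon|x|^2}$ satisfies
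$$\tfrac1n\mathrm{KL}(p\|\pi)\le(1+2M)\varepsilon .$$

This is a quantitative form of the principle of Holley and Stroock [6] that a stationary field with no dissipation is a Gibbs field. Weak log-Sobolev inequalities were introduced in [7]. For bounded spins, the exponent $D-1$ is familiar from canonical path bounds on relaxation in a box [8, 9]. We use such paths, together with the rotation argument of Maurey and Pisier [10].

The difficulty here is that the spins are unbounded and only their second moment is known, so a fixed box size does not fit all configurations. We draw one configuration from $p$ and one from $\pi$, and partition the lattice according to both. This is possible because conditional log-likelihoods are almost subadditive pointwise, and not only in expectation.

## 4 Dimension Free Convergence

We can now state the main result.

**Theorem 2 (Well Posedness and Convergence).** Assume A1–A3. There are $C$ and $\sigma_0$, depending only on $D,q,\varrho,K,B,M,H_0,\gamma$, such that for every $L$ and every $\sigma\ge\sigma_0$:

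1) MGD has a unique solution on $[0,1]$, and $h(p_t)\ge-H_0-1$ throughout.

2) The entropy gap satisfies
$$\sup_{0\le t\le1}\mathcal E_t(\sigma)\le C\,\frac{(\log\log\sigma)^3}{(\log\sigma)^{1/\kappa}}.$$

The data enter only through A2. They need not belong to the exponential family, the laws $p_t^*$ need not exist, and the moment path may cross a region of phase coexistence. The proof finds times of small residual by averaging (2), as in the analysis of non-log-concave sampling in [11], and applies Theorem 1 at those times.

## 5 Lower Bounds and the Conjectured Rate

In this section we show that a logarithmic rate is unavoidable. Both examples have $q=1$, $\varrho=0$, the schedule $\alpha_t=\pi t/2$ and two features $(x^2,\psi(x))$. We state them for one site. With independent data on $\Lambda$ the solution is a product, so the same gaps occur for every $D$ and $L$.

**Theorem 3 (Lower Bounds).**

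1) **Sharpness.** There are $c>0$, a data law and constants $B,M,H_0,\gamma$ with the following property. For every large $\sigma$ there is a $\psi$ such that A1–A3 hold, $p_t^*$ exists for all $t$, and
$$\mathrm{KL}(p_1\|p_1^*)\ge\frac{c}{\log\sigma}.$$

2) **Failure of the conjecture.** There are a fixed $\psi$ and a fixed data law satisfying A1–A3 such that $p_t^*$ exists for all $t$, $p_0^*$ is the standard Gaussian and $p_1^*$ is the data law. For some $C$ and some sequence $\sigma_j\to\infty$, the solution with volatility $\sigma_j$ satisfies
$$\mathrm{KL}(p_1\|p_1^*)\ge(\log\sigma_j)^{-C}.$$

In part 2), Theorem 2 shows that the solution exists for all large $\sigma$ and converges to $p_1^*$. Yet the error is not $O(\sigma^{-s})$ for any $s>0$. In both examples the target has a well behind a steep wall. The main work is to show that the feedback through $\theta_t$ never lowers the wall.

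**Remark 1.** For $D\le2$, the worst case gap under A1–A3, with the constants of Theorem 3, lies between $c/\log\sigma$ and $C(\log\log\sigma)^3/\log\sigma$ for every lattice size. For $D\ge3$ our exponents $1$ and $1/(D-1)$ do not match. Like the conjecture, our results concern equation (1) and not its particle discretization. Features of quadratic growth other than $|x|^2$ are not covered.

## References

[1] E. Lempereur, N. Cuvelle-Magar, F. Coeurdoux, S. Mallat, E. Vanden-Eijnden. MGD: Moment guided diffusion for maximum entropy generation. arXiv:2602.17211, 2026.

[2] J. Bruna, S. Mallat. Multiscale sparse microcanonical models. *Mathematical Statistics and Learning*, 2018.

[3] S. Eberle, B. Niethammer, A. Schlichting. Gradient flow formulation and longtime behaviour of a constrained Fokker–Planck equation. arXiv:1612.01427, 2016.

[4] Y. Mroueh. Regularized finite dimensional kernel Sobolev discrepancy. arXiv:1805.06441, 2018.

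[5] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

[6] R. Holley, D. Stroock. Diffusions on an infinite dimensional torus. *J. Funct. Anal.*, 1981.

[7] P. Cattiaux, I. Gentil, A. Guillin. Weak logarithmic Sobolev inequalities and entropic convergence. *Probab. Theory Related Fields*, 2007.

[8] M. Jerrum, A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.

[9] F. Martinelli. Lectures on Glauber dynamics for discrete spin models. Lecture Notes in Math. 1717, 1999.

[10] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[11] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

[12] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

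[13] A. Dembo, T. Cover, J. Thomas. Information theoretic inequalities. *IEEE Trans. Inform. Theory*, 1991.

## A Proofs: Entropy Production

**Proof of Lemma 1.** The function $\nabla_0\phi$ depends only on the sites in $S=\{-\varrho,\dots,\varrho\}^D$, and does not depend on $L$. Let $p$ be as in A3, with marginal $p_S$. The translates of $S$ cover each site exactly $|S|$ times, so Shearer's inequality gives $H(p_S)\ge|S|h(p)$. The second moment of $p_S$ is at most $|S|M$. Hence its divergence from the standard Gaussian is bounded independently of $L$. There is therefore $\delta_1>0$ such that $p_S(E)\le1/4$ for every $E$ of Lebesgue measure at most $\delta_1$.

The ball $\mathcal B$ of radius $\sqrt{2|S|M}$ has $p_S(\mathcal B)\ge1/2$. By the hypothesis and compactness of the unit sphere, there is $\delta>0$ such that $\mathcal B\cap\{|\xi\cdot\nabla_0\phi|\le\delta\}$ has measure at most $\delta_1$ for all unit $\xi$. By stationarity,
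$$\xi^\top G(p)\xi=\mathbb E_p|\xi\cdot\nabla_0\phi|^2\ge\delta^2/4 .$$
Only the values of $\nabla_0\phi$ on $\mathcal B$ were used. ∎

**Proof of Proposition 1.** Here constants may depend on $n$ and $\sigma$. For a continuous curve $\beta$, the SDE with drift $\beta_t\cdot\nabla\phi$ has Lipschitz coefficients. For $\beta,\beta'$ in a bounded set, synchronous coupling bounds the $W_2$ distance between the two laws on $[0,t_1]$ by $Ct_1\|\beta-\beta'\|_\infty$. The maps $p\mapsto G(p)$ and $p\mapsto\mathbb E_p\Delta\phi$ are $W_2$-Lipschitz on sets of bounded second moment. So the equation $\beta=\eta-\sigma^2\theta$ is solved uniquely by contraction for a short time. This can be repeated while $G^{-1}$ is bounded, since the second moment is prescribed by $m_t$. The drift commutes with shifts, so $p_t$ is stationary.

The noise is additive, so the stochastic flow $\Xi_t$ and its inverse have deterministically bounded derivatives. Moreover
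$$p_t=\mathbb E\big[(p_0\circ\Xi_t^{-1})\det\nabla\Xi_t^{-1}\big].$$
It follows that $p_t$ is a Schwartz function, that $p_t(x)\ge e^{-C(1+|x|^2)}$ by Jensen's inequality, and that its Fisher information is finite by Cauchy–Schwarz. This justifies the integrations by parts below.

Part 1) follows by expanding the square, since
$$\mathbb E\langle\nabla\phi,\nabla\log p_t\rangle=-\mathbb E\Delta\phi=-nG\theta_t .$$
The Fokker–Planck equation gives
$$\tfrac{d}{dt}H(p_t)=(\eta_t-\sigma^2\theta_t)\cdot\mathbb E\Delta\phi+\sigma^2\mathbb E|\nabla\log p_t|^2 .$$
Since $\eta_t^\top G\theta_t=\theta_t\cdot\dot m_t$, part 2) follows from part 1). ∎

## B Proofs: Weak Log-Sobolev Inequality

**Proof of Theorem 1.** Write $V=a|x|^2+U$, so that $|\nabla_iU|\le C$. We take
$$\varepsilon=C'\ell^{-1}\log^{3/2}\ell,$$
with $C'\ge1$ fixed in Step 5. Constants denoted $C$ do not depend on $C'$, and $C_*$ is chosen last.

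Put $r_i=\nabla_i\log p+\nabla_iV$. By stationarity $\mathbb E_p|r_i|^2=\mathcal I$. For the vector fields $v$ used below, integration by parts gives
$$\mathbb E_p[r_i\cdot v]=\mathbb E_p\big[(2ax_i+\nabla_iU)\cdot v-\operatorname{div}_iv\big].\tag{4}$$

**Step 1. We have $a>-1/\ell$.** Let $U_i(x)$ be $U(x)$ minus its value with $x_i$ set to $0$, so that $|U_i|\le C|x_i|$. Take $v=x_ie^{U_i-|x_i|^2/\ell}$, for which $|v|\le e^{C\ell}|x_i|$. Then (4) reads
$$\mathbb E_p[r_i\cdot v]=\mathbb E_p\Big[e^{U_i-|x_i|^2/\ell}\big(2(a+1/\ell)|x_i|^2-q\big)\Big].$$
If $a\le-1/\ell$, the right side is at most $-e^{-C\sqrt M-M}$ by Jensen's inequality. The left side has modulus at most $e^{C\ell}\sqrt{M\mathcal I}$. This contradicts (3). In particular $a+\varepsilon>0$, and $\pi$ is a well defined stationary density.

**Step 2. One site estimates.** We claim that for every event $E$,
$$a_+\mathbb E\big[|x_i|^2\mathbf 1_E\big]\le C\sqrt{\mathbb P(E)}+C/\ell.\tag{5}$$
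Assume $a>0$ and let $\mu=\min(|x_i|,\ell)$. Taking $v=x_i(1-\ell/|x_i|)_+$ in (4) gives
$$2a\,\mathbb E\big[|x_i|(|x_i|-\ell)_+\big]\le\sqrt{M\mathcal I}+C\,\mathbb E(|x_i|-\ell)_++q\,\mathbb P(|x_i|>\ell)\le C/\ell .$$
Next take $v=\mu^2x_i$, whose divergence is at most $(q+2)\mu^2$. With $T^2=\mathbb E[\mu^2|x_i|^2]$ we get
$$2aT^2\le\ell^2\sqrt{M\mathcal I}+C\sqrt M\,T+(q+2)M\le C(1+T).$$
As $a\le B$, this gives $aT\le C$. Now (5) follows from Cauchy–Schwarz and $|x_i|^2=\mu|x_i|+|x_i|(|x_i|-\ell)_+$.

The Gagliardo–Nirenberg inequality [12] states that $\int\rho^{1+2/q}\le C_q\int|\nabla\rho|^2/\rho$ for probability densities $\rho$ on $\mathbb R^q$. Apply it to the conditional density of $x_i$. Since $\mathbb E|\nabla_i\log p|^2\le C$, we obtain
$$\mathbb E\big[\log_+^2p(x_i\mid x_{\Lambda\setminus i})\big]\le C.\tag{6}$$

**Step 3. Replacing a box rarely changes $pe^V$.** Identify $\Lambda$ with $\{1,\dots,L\}^D$. Build a binary tree of boxes by halving a longest side, as evenly as possible, until single sites remain. Let $s(Q)$ be the longest side of $Q$. Every side is at least $s(Q)/3$, and $s$ at least halves in $2D$ generations. Hence
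$$\#\{\text{tree boxes }Q'\subseteq Q:\ 2^j\le s(Q')<2^{j+1}\}\le C|Q|2^{-jD}.\tag{7}$$
Let $\partial Q$ be the set of sites of $Q$ within distance $\varrho$ of one of its faces. For a single site, $\partial Q=Q$.

Draw $x\sim p$ and $y\sim\pi$ independently, and define
$$w_i=(1+|x_i|^2+|y_i|^2)^{1/2},\qquad N=\mathbb Ew_i^2,\qquad w(\partial Q)=\sum_{i\in\partial Q}w_i .$$
Then $\|w(\partial Q)\|_{L^2}\le Cs(Q)^{D-1}\sqrt N$. We have no uniform bound on $N$, but it will cancel in Step 5.

Let $x^Q$ equal $y$ on $Q$ and $x$ elsewhere, and let $f=pe^V$. Call $Q$ *bad* if $f(x)>e^{1/\ell}f(x^Q)$. We claim that if $s=s(Q)\le\ell$, then
$$\mathbb P(Q\text{ bad})\le CN(s/\ell)^2\log\ell.\tag{8}$$

Let $F$ be the event that $\sum_{i\in Q}w_i^2\le\ell^{\kappa+1}$ and that $w(\partial Q')\le\ell^\kappa$ for every tree box $Q'\subseteq Q$. Markov's inequality and (7) give
$$\mathbb P(F^c)\le\frac{Ns^D}{\ell^{\kappa+1}}+\frac{CNs^D}{\ell^{2\kappa}}\sum_{2^j\le s}2^{j(D-2)}\le CN(s/\ell)^2\log\ell .$$
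Indeed, for $D=1$ both terms are $O(Ns/\ell^2)$. For $D\ge2$ they are at most $N(s/\ell)^D$ and $CN(s/\ell)^{2D-2}\log\ell$.

Order the sites of $Q$ as the leaves of the tree. For $i\in Q$ and $\vartheta\in[0,\pi/2]$, define $(z,\tilde z)$ from $(x,y)$ as follows. Exchange $x$ and $y$ on the sites of $Q$ that precede $i$, and set
$$z_i=x_i\cos\vartheta+y_i\sin\vartheta,\qquad\tilde z_i=-x_i\sin\vartheta+y_i\cos\vartheta .$$
This map is orthogonal and preserves every $w_j$. As $i$ and $\vartheta$ vary, $z$ traces a path from $x$ to $x^Q$, whose speed on $F$ is at most $\ell^\kappa$.

Exchanging the two fields on a box $Q'$ changes $U(x)+U(y)$ by at most $Cw(\partial Q')$, because only terms that meet both $Q'$ and its complement are affected. The sites preceding $i$ form at most $C\log\ell$ tree boxes. The rotation changes $U(x)+U(y)$ by at most $Cw_i$. The sum $|x|^2+|y|^2$ is unchanged. Therefore, on $F$,
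$$e^{-V(x)}\pi(y)\le e^\Gamma e^{-V(z)}\pi(\tilde z),\qquad\Gamma=C\ell^\kappa\log\ell+\varepsilon\ell^{\kappa+1}.$$
If $Q$ is bad and $F$ holds, Cauchy–Schwarz along the path gives
$$f(x)\le C\ell^2\Big(\sqrt{f(x)}-\sqrt{f(x^Q)}\Big)^2\le C\ell^{2+2\kappa}|Q|\sum_{i\in Q}\int_0^{\pi/2}|\nabla_i\sqrt f(z)|^2d\vartheta .$$
Multiply by $e^{-V(x)}\pi(y)$, integrate, and change variables to $(z,\tilde z)$. Since $\int|\nabla_i\sqrt f|^2e^{-V}=\mathcal I/4$,
$$\mathbb P(Q\text{ bad},\,F)\le C\ell^{2+2\kappa+2D}e^\Gamma\mathcal I\le\ell^{-2}.$$
The last inequality holds by (3) once $C_*$ is large in terms of $C'$. This proves (8).

**Step 4. Pointwise subadditivity.** Define
$$\Phi(Q)=\log p(x_Q\mid x_{Q^c})-\log\pi(y_Q)+V(x)-V(x^Q),$$
where $\pi(y_Q)$ is a marginal density. Each variable denoted $\xi$ below satisfies $\mathbb Ee^\xi=1$, and hence $\mathbb E\xi_+^2\le2$.

(a) If $Q$ is not bad, then
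$$\Phi(Q)=\log\frac{f(x)}{f(x^Q)}+\xi_Q\le\frac1\ell+\xi_Q,\qquad\xi_Q=\log\frac{p(y_Q\mid x_{Q^c})}{\pi(y_Q)} .$$

(b) If $Q$ has children $Q_1,Q_2$, then
$$\Phi(Q)\le\Phi(Q_1)+\Phi(Q_2)+Cw(\partial Q_1)+\xi'_Q,$$
where
$$\xi'_Q=\log\frac{p(x_{Q_2}\mid x_{Q^c})}{p(x_{Q_2}\mid x_{Q_2^c})}+\log\frac{\pi(y_{Q_1})\pi(y_{Q_2})}{\pi(y_Q)} .$$
This follows from the chain rule for densities, because only terms that meet both children contribute to $V(x^{Q_1})+V(x^{Q_2})-V(x)-V(x^Q)$.

(c) For a single site, let $\xi''_i=\log(c_qe^{-|y_i|}/\pi(y_i))$, where $c_qe^{-|\cdot|}$ is a probability density. By Step 1,
$$\Phi(\{i\})\le\log_+p(x_i\mid x_{\Lambda\setminus i})+(\xi_i'')_++Cw_i+a_+|x_i|^2+|y_i|^2/\ell .$$
By (5) and (6),
$$\mathbb E\big[\Phi(\{i\})_+\mathbf 1_{\{i\}\text{ bad}}\big]\le C\sqrt{N\,\mathbb P(\{i\}\text{ bad})}+CN/\ell .$$

**Step 5. The random partition.** Starting from $\Lambda$, split every bad box that is reached and is not a single site. Apply (b) at each split, (a) at each final box that is not bad, and (c) at each bad final site.

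A final box other than $\Lambda$ has a bad parent, and we charge its term from (a) to that parent. A bad box $Q$ is then charged at most a nonnegative variable of $L^2$ norm $Cs(Q)^{D-1}\sqrt N$. For the root, the inequality $\xi\le e^\xi-1$ gives
$$\mathbb E\big[\Phi(\Lambda)\mathbf 1_{\Lambda\text{ not bad}}\big]\le1/\ell+\mathbb P(\Lambda\text{ bad}).$$
By Cauchy–Schwarz,
$$\mathbb E\Phi(\Lambda)\le\frac{CnN}\ell+C\sum_Qs(Q)^{D-1}\sqrt{N\,\mathbb P(Q\text{ bad})},$$
where the sum is over all tree boxes.

By (7) and (8), the boxes with $s(Q)\le\ell$ contribute at most $CnN\ell^{-1}\sqrt{\log\ell}$ for each of $O(\log\ell)$ dyadic sizes. For larger boxes we bound the probability by one, and the resulting geometric series is at most $Cn\sqrt N/\ell$. So
$$\mathbb E\Phi(\Lambda)\le CnN\ell^{-1}\log^{3/2}\ell .$$
Choose $C'$ at least this $C$. Then
$$\mathbb E\Phi(\Lambda)\le\varepsilon nN=\varepsilon\big(n+\mathbb E|x|^2+\mathbb E|y|^2\big).$$
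On the other hand, the definition of $\pi$ gives
$$\mathbb E\Phi(\Lambda)=\mathrm{KL}(p\|\pi)-\varepsilon\mathbb E|x|^2+\varepsilon\mathbb E|y|^2 .$$
The terms in $y$ cancel, and $\mathrm{KL}(p\|\pi)\le\varepsilon n(1+2M)$. ∎

## C Proofs: Dimension Free Convergence

We use the Gibbs inequality $H(p)\le\lambda\cdot\mathbb E_p\phi+\log Z(\lambda)$, and the entropy power inequality in the form [13]
$$H(Y_t)\ge\cos^2(\alpha_t)H(X_0)+\sin^2(\alpha_t)H(Y).\tag{9}$$

**Proof of Theorem 2.** By A1, A2 and (9), we have
$$|\dot m_t|\le C,\qquad\mathbb E|Y_t|^2\le Mn,\qquad h^*(m_t)\ge-H_0 .$$
The second moment bound also gives $h(p_t)\le C$.

Suppose the solution exists on $[0,t]$ and satisfies $h\ge-H_0-1$ there. By A3, $|\theta|$ and $|\eta|$ are at most $C$ on this interval. Integrating (2) gives $\sigma^2\int_0^t\mathcal I_s\,ds\le C$, and (2) also gives $\frac{d}{ds}h(p_s)\ge-C$. Hence there is $s\in[0,t]$ with
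$$t-s\le1/\sigma,\qquad\mathcal I_s\le C/\sigma,\qquad h(p_t)\ge h(p_s)-C/\sigma.\tag{10}$$
If $t<1/\sigma$ we take $s=0$, where $\mathcal I_0=0$.

Apply Theorem 1, with a larger $B$, to $p_s$ and $V=\theta_s\cdot\phi$. We take
$$\ell^\kappa=c\,\frac{\log\sigma}{(\log\log\sigma)^{3/2}},$$
with $c$ small enough for (3). This gives $\varepsilon\le C(\log\log\sigma)^3(\log\sigma)^{-1/\kappa}$. Let $\lambda=\theta_s+(\varepsilon,0,\dots,0)$, which is bounded. Then
$$
\begin{aligned}
h^*(m_t)&\le\lambda\cdot m_t+\tfrac1n\log Z(\lambda)\\
&\le h(p_s)+\tfrac1n\mathrm{KL}(p_s\|\pi_\lambda)+C/\sigma\\
&\le h(p_t)+C\varepsilon+C/\sigma .
\end{aligned}
$$
This is the bound in part 2). For large $\sigma$ it also gives $h(p_t)\ge-H_0-\frac12$. By continuity the entropy never reaches $-H_0-1$. So $G(p_t)\succeq\gamma I$ along the maximal solution, which therefore extends to $[0,1]$. ∎

## D Proofs: Lower Bounds

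Here $\phi=(x^2,\psi)$ on $\mathbb R$, parameters are written $(a,b)$, and $g(x)=\sqrt{1+x^2}$.

We first fix the constants.

- Let $\nu\propto e^{-g}$. Since $1,g,x^2$ are linearly independent on $[-1,1]$, a small smooth perturbation of $\nu$ supported there gives a positive density $\nu'$ with $\mathbb E_{\nu'}g=\mathbb E_\nu g$ and $\delta_0:=\mathbb E_{\nu'}x^2-\mathbb E_\nu x^2>0$.
- Let $b_1$ be such that the density proportional to $e^{-b_1g}$ has second moment less than $1$.
- Put $M=\max(1,\mathbb E_{\nu'}x^2)$, $H_0=\max(2b_1,-H(\nu'))$, $T=2\sqrt M$ and $c_1=\log2/(9T^2+3T)$.

Call $\psi$ *admissible* if it is even, satisfies A1 for some $B$, has $|\psi''|\le2$, and equals $g$ on $[-3T,3T]$. By the proof of Lemma 1, A3 then holds with an absolute $\gamma$. Put $C_0=3/\gamma$. For every density $p$ covered by A3, $|G(p)^{-1}\mathbb E_p\phi''|\le C_0$. None of these constants depends on $B$.

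**Lemma 2 (Dual Parameters).** Let $\psi$ be admissible. Let $\rho$ be a density with $\mathbb E_\rho x^2\le M$ and $H(\rho)\ge-H_0$, and put $m=\mathbb E_\rho\phi$. Then $\lambda\mapsto\lambda\cdot m+\log Z(\lambda)$ has a minimizer $\lambda=(a,b)$, and:

1) $\mathbb E_{\pi_\lambda}\psi=\mathbb E_\rho\psi$ and $\mathbb E_{\pi_\lambda}x^2\le\mathbb E_\rho x^2$, with equality if $a>0$. Also $H(\pi_\lambda)\ge H(\rho)$.

2) The parameters satisfy
$$a\ge0,\qquad|\lambda|\le C_0,\qquad\max(a,b)>c_1.\tag{11}$$

3) If $\psi\le-\Delta<0$ on a subinterval of $[T,S]$ of length $2T$, then $a\ge c_1\min(1,\Delta/S^2)$.

*Proof.* The function is convex and lower semicontinuous. For $\xi\neq0$, the function $\xi\cdot(\phi-m)$ has mean zero under $\rho$ and finitely many zeros in $[-T,T]$, an interval of positive $\rho$-mass. So it takes both signs. Thus $m$ is interior to the convex hull of $\phi(\mathbb R)$, and the function is coercive. Since $\psi$ is Lipschitz, its domain contains $\{a>0\}$ and is contained in $\{a\ge0\}$.

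At a minimizer, the derivative in each direction $(1,\beta)$, $\beta\in\mathbb R$, is nonnegative. If $a>0$, the gradient vanishes. This gives the moment relations, and then $H(\pi_\lambda)=\lambda\cdot m+\log Z(\lambda)\ge H(\rho)$. Integration by parts gives $G(\pi_\lambda)\lambda=\mathbb E_{\pi_\lambda}\phi''$, so $|\lambda|\le C_0$.

By Chebyshev's inequality, $\pi_\lambda([-T,T])\ge3/4$. If $a,b\le c_1$, the density everywhere on $[T,3T]$ is at least half its maximum on $[-T,T]$. Then $[T,3T]$ has mass at least $3/8$, which is impossible. This proves 2).

If 3) failed, we would have $b>c_1$. Then $\lambda\cdot\phi\ge0$ on $[-T,T]$ and $\lambda\cdot\phi\le0$ on the given subinterval. That subinterval would have mass at least $3/4$, which is again impossible. ∎

For any $\lambda$ satisfying (11), the integral $\int_{-1}^1e^{-\lambda\cdot\phi}$ is bounded below by an absolute constant. Treating the cases $b>c_1$ and $a>c_1$ separately, we also get
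$$\lambda\cdot\phi(x)\ge c_1\psi(x)\qquad\text{whenever }\psi(x)\ge0\text{ and }|x|\ge C(B).\tag{12}$$

Fix a smooth even convex function $\chi$ with $\chi=0$ on $[-1,1]$ and $\chi'=1$ on $[2,\infty)$. We say that $\psi$ has an *$A$-wall at scale $R$* if, on $J=[-3R,3R]$,
$$\psi(x)=AR\,\chi(x/R)+\psi_0(x),\qquad|\psi_0|\le4R,\qquad\psi_0(x)=g(x)\text{ for }|x|\ge R .$$

**Lemma 3 (Trapping).** There are absolute constants $A,C_1$ such that the following holds for every $B$ and all $R\ge R_0(B)$. Let $\psi$ be admissible with an $A$-wall at scale $R$, let the data satisfy A2, and let $\sigma=e^{2C_1R}$. Suppose that for each $t$ there is $\lambda_t$ satisfying (11) such that the density $\nu_t\propto e^{-\lambda_t\cdot\phi}\mathbf 1_J$ obeys
$$|\mathbb E_{\nu_t}\phi-m_t|\le R^{-5}.$$
Then $p_t(J^c)\le\sigma^{-6}$ for all $t\in[0,1]$.

*Proof.* Constants $C,c$ may depend on $B$, and $\epsilon_R$ denotes any quantity bounded by $Ce^{-cR}$. By Theorem 2 and its proof, the solution exists, $|\theta_t|\le C_0$, $|\eta_t|\le C$, and (10) holds for every $t$. Let
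$$\Theta=\{(a,b):\ |(a,b)|\le C_0,\ \ a\ge-1/R,\ \ \max(a,b)\ge c_1/2\}.$$
It contains $\theta_0=(\frac12,0)$. Let $[0,t_*]$ be the largest interval on which $\theta_t\in\Theta$.

**Step 1. A log-Sobolev inequality inside the wall.** For $\theta=(a,b)\in\Theta$, write on $J$
$$\theta\cdot\phi=\big[(a+2/R)x^2+bAR\chi(x/R)\big]+\big[b\psi_0-2x^2/R\big].$$
The first bracket has second derivative at least $2/R$. This is clear if $b\ge0$. If $b<0$, then $a\ge c_1/2$ and it holds for large $R$. The second bracket has oscillation at most $(8C_0+18)R$.

Let $Z_J(\theta)=\int_Je^{-\theta\cdot\phi}$ and $C_1=8C_0+19$. The Bakry–Émery criterion and the Holley–Stroock perturbation lemma [12] give, for smooth positive densities $\rho$ on $J$,
$$\theta\cdot\mathbb E_\rho\phi+\log Z_J(\theta)-H(\rho)\le e^{C_1R}\,\mathbb E_\rho\big|(\log\rho)'+\theta\cdot\phi'\big|^2.\tag{13}$$
The constant $C_1$ does not depend on $A$. We now put $k=20C_1$ and $A=2(k+7)/c_1$.

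**Step 2. The wall holds until time $t_*$.** On $[2R,3R]$ we have $A\le\psi'\le A+1$. For $\theta\in\Theta$, on this interval,

- $\theta\cdot\phi'\ge c_1A/2-6=k+1$ if $b\ge c_1/2$;
- $\theta\cdot\phi'\ge2c_1R-C_0(A+1)\ge k+1$ if $a\ge c_1/2$.

So for $t\le t_*$ and $2R\le|x|\le3R$, the drift in (1) points inward and has size at least $k\sigma^2$.

Let $\Psi(x)=e^{ky}-1-ky$ with $y=(|x|-2R)_+$. On $J$, the generator applied to $\Psi$ is at most $\sigma^2k^2$. Stopping on exit from $J$ and using $e^{kR}=\sigma^{10}$, we obtain for $t\le t_*$
$$p_t(J^c)\le\mathbb P(|X_0|>2R)+\frac{\sigma^2k^2}{e^{kR}-1-kR}\le\sigma^{-6}.\tag{14}$$
By Cauchy–Schwarz, $\mathbb E_{p_t}[(|x|+|\psi|)\mathbf 1_{J^c}]\le\epsilon_R$. We do not claim that the second moment outside $J$ is small.

**Step 3. The law $p_t$ is close to $\nu_t$.** Fix $t\le t_*$ and take $s$ as in (10). A bar denotes conditioning on $J$.

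The Fisher information of $p_s$ is at most $C$, so $p_s\le\int|p_s'|\le C$. With (14) this gives $H(p_s)\ge H(\bar p_s)-\epsilon_R$. Let $a_s$ be the first coordinate of $\theta_s$. Using (4) with $v=\operatorname{sign}(x)(|x|-3R)_+$ gives
$$a_s\,\mathbb E_{p_s}\big[|x|(|x|-3R)_+\big]\le\epsilon_R .$$
Hence $\theta_s\cdot\mathbb E_{p_s}[\phi\mathbf 1_{J^c}]\le\epsilon_R$, whatever the sign of $a_s$, and so $\theta_s\cdot\mathbb E_{\bar p_s}\phi\ge\theta_s\cdot m_s-\epsilon_R$.

Apply (13) to $\bar p_s$. Its right side is at most $C\sigma^{-1/2}$. With (10) and the Gibbs inequality on $J$, we get
$$H(p_t)\ge\theta_s\cdot m_t+\log Z_J(\theta_s)-\epsilon_R\ge H(\nu_t)-CR^{-5}.$$

The inequality $-z\log z\le z|x|+e^{-|x|}$, integrated over $J^c$ with $z=p_t(x)$, gives $H(\bar p_t)\ge H(p_t)-\epsilon_R$. The first coordinate of $\lambda_t$ is nonnegative, so $\lambda_t\cdot\mathbb E_{\bar p_t}\phi\le\lambda_t\cdot m_t+\epsilon_R$. Therefore
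$$\mathrm{KL}(\bar p_t\|\nu_t)=\lambda_t\cdot(\mathbb E_{\bar p_t}\phi-\mathbb E_{\nu_t}\phi)+H(\nu_t)-H(\bar p_t)\le CR^{-5}.$$
Pinsker's inequality and (14) give $\|p_t-\nu_t\|_{L^1}\le CR^{-5/2}$.

**Step 4. The parameters stay in $\Theta$.** The entries of $G$ are the expectations of $4x^2$, $2x\psi'$ and $\psi'^2$. Under $p_t$ and $\nu_t$, the first differ by at most $4R^{-5}$. By Cauchy–Schwarz and the second moment bounds, the others differ by at most $CR^{-5/4}$. The expectations of $\phi''$ differ by at most $CR^{-5/2}$.

Integration by parts on $J$ gives $|G(\nu_t)\lambda_t-\mathbb E_{\nu_t}\phi''|\le\epsilon_R$, the boundary terms being controlled by (12). Since $G(p_t)\succeq\gamma I$,
$$|\theta_t-\lambda_t|\le CR^{-5/4}\le\frac1{2R}.$$
By (11), the last two inequalities defining $\Theta$ are strict at $t_*$. The first holds at all times. By continuity $t_*=1$, and (14) proves the lemma. ∎

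**Proof of Theorem 3, part 1).** The data law is $\nu'$. Put $R=\log\sigma/(2C_1)$ and $A_1=850/c_1$. Fix a smooth, even, compactly supported $\omega$ such that

- $-2\le\omega\le0$ on $[0,1]$, with $\omega=0$ on $[0,\frac14]$ and $\omega=-2$ on $[\frac12,\frac34]$;
- $\omega=A\chi$ on $[1,3]$;
- $\omega=-(A_1+6)$ on $[4,5]$.

Let $\tilde\omega$ equal $\omega$ on $[-3,3]$ and $A\chi$ elsewhere. Define
$$\psi(x)=g(x)+R\,\omega(x/R),\qquad\tilde\psi(x)=g(x)+R\,\tilde\omega(x/R).$$
For large $R$ both are admissible, with $B$ independent of $R$. They agree on $J$ and have an $A$-wall at scale $R$. We run MGD with $\psi$.

**Step 1. The process is trapped.** Apply Lemma 2 to $\tilde\psi$ and the law of $Y_t$, and call the minimizer $\lambda_t$. Since $\tilde\psi\le-R$ on $[R/2,3R/4]$, its first coordinate is positive. The associated Gibbs law therefore matches both moments of $Y_t$. By (12), conditioning it on $J$ changes these moments by $\epsilon_R$. The law of $Y_t$ has exponential tails, so $|\mathbb E\tilde\psi(Y_t)-\mathbb E\psi(Y_t)|\le\epsilon_R$. Lemma 3 applies, and $p_1(J^c)\le\sigma^{-6}$.

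**Step 2. The entropy of $p_1^*$.** Apply Lemma 2 to $\psi$ and the law of $Y_t$. Since $\psi\le-A_1R$ on $[4R,5R]$, the minimizer has
$$a\ge\frac{c_1A_1}{25R}=\frac{34}R .$$
So $p_t^*$ exists for all $t$. At $t=1$ we have $m_1-\mathbb E_\nu\phi=(\delta_0,0)$, because $\nu'-\nu$ is supported where $\psi=g$. The Gibbs inequality for $\nu$ gives
$$H(p_1^*)=\lambda\cdot m_1+\log Z(\lambda)\ge H(\nu)+34\delta_0/R .$$

**Step 3. The entropy of $p_1$.** Let $a_0=32/R$. For $|x|\le R/4$ we have $\tilde\psi=g$, and elsewhere $a_0x^2+\tilde\psi\ge g$. Hence
$$\log\int e^{-a_0x^2-\tilde\psi}\le\log\int e^{-g}-a_0\mathbb E_\nu x^2+CR^{-2}.$$
By Step 1 and the moment constraint, $|\mathbb E_{p_1}\tilde\psi-\mathbb E_\nu g|\le\epsilon_R$ and $\mathbb E_{p_1}x^2=\mathbb E_\nu x^2+\delta_0$. The Gibbs inequality for $p_1$ gives
$$H(p_1)\le H(\nu)+32\delta_0/R+CR^{-2}.$$
Thus $\mathrm{KL}(p_1\|p_1^*)\ge\delta_0/R=2C_1\delta_0/\log\sigma$ for large $\sigma$. ∎

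**Proof of Theorem 3, part 2).**

**Step 1. The feature.** Put $A_2=9/c_1$ and $R_{j+1}=R_j^2$, with $R_1$ large. Fix smooth even functions $\omega\ge0$ and $0\le\zeta\le1$ such that

- $\omega$ is supported in $1\le|y|\le4$ and equals $A\chi$ on $[1,3]$;
- $\zeta$ is supported in $3\le|y|\le6$ and equals $1$ on $[4,5]$.

For $R_j\le|x|\le6R_j$ and $y=x/R_j$, set
$$\psi(x)=(1-\zeta(y))\big(g(x)+R_j\omega(y)\big)+\zeta(y)A_2\log R_j .$$
Elsewhere set $\psi=g$. On the $j$-th region the $k$-th derivative of $\psi$ is $O(R_j^{1-k})$. So for large $R_1$, the function $\psi$ is admissible, with $B$ independent of $R_1$, and has an $A$-wall at every scale $R_j$. It is positive, and it is at least $A_2\log R_j$ on the $j$-th region. Hence, uniformly in large $R_1$,
$$e^{-c_1\psi(x)}\le C(1+|x|)^{-9}.\tag{15}$$

**Step 2. The data.** Let $v(b)$ be the second moment of $\pi_{(0,b)}$, and let $v_g(b)$ be the same quantity with $g$ in place of $\psi$. We have $v_g'=-\operatorname{Cov}(x^2,g)<0$ and $v_g(b_1)<1$. The Chebyshev argument in Lemma 2 gives $v_g(c_1)>M\ge1$.

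By (15), $v\to v_g$ in $C^1([c_1,b_1])$ as $R_1\to\infty$. Fix $R_1$ so large that $v$ is strictly decreasing on $[c_1,b_1]$ and equals $1$ at some $b_*\in(c_1,b_1)$. The data law is $\pi_{(0,b_*)}$. Its entropy is at least $\log Z(0,b_*)\ge-2b_1$, so A2 holds. It is the maximum entropy law for its own moments, as is the standard Gaussian $\pi_{(1/2,0)}$. Moreover $\mathbb EY_t^2=1$ for all $t$.

**Step 3. Every $p_t^*$ exists.** Let $\lambda_t=(a,b)$ be given by Lemma 2 for the law of $Y_t$. If $a>0$, then $\pi_{\lambda_t}$ has moments $m_t$. Suppose $a=0$, so that $b>c_1$. The data have unit variance, so $H(X_0)\ge H(Y)$. By Lemma 2 and (9),
$$H(\pi_{(0,b)})\ge H(Y_t)\ge H(\pi_{(0,b_*)}).$$
The entropy of $\pi_{(0,b)}$ has derivative $-b\operatorname{Var}\psi<0$ in $b$. Hence $b\le b_*$ and $v(b)\ge1$. Lemma 2 gives $v(b)\le1$. So both moments match in this case too, and $p_t^*=\pi_{\lambda_t}$.

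**Step 4. The missing well.** By (12) and (15), conditioning $p_t^*$ on $[-3R_j,3R_j]$ changes its moments by $O(R_j^{-6})$, uniformly in $t$. For large $j$, Lemma 3 therefore applies with $\sigma_j=e^{2C_1R_j}$. For $E_j=[4R_j,5R_j]$ we obtain
$$p_1(E_j)\le\sigma_j^{-6},\qquad p_1^*(E_j)\ge cR_j^{1-A_2b_*}.$$
The Kullback–Leibler divergence dominates the squared Hellinger distance, so for large $j$
$$\mathrm{KL}(p_1\|p_1^*)\ge\Big(\sqrt{p_1^*(E_j)}-\sqrt{p_1(E_j)}\Big)^2\ge\tfrac c2R_j^{1-A_2b_*}\ge(\log\sigma_j)^{-C}.\qquad∎$$
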